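\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}_t}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\title{Risk-Sensitive Diffusion Revisited:\\
A Short Proof of the Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model can be trained on noisy samples if the forward process is
adapted to the noise of each sample. Li, Ruiz Luyten and van der Schaar showed
that the clean marginals can be matched exactly only for diagonal Gaussian
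noise, and they gave a formula for the best coefficients under general noise.
Their proof solves a Fokker--Planck equation in the Fourier domain and
differentiates an integral functional. In this paper, we give a one-page proof
from the explicit solution of a linear SDE, a test on Gaussian data, and
Pythagoras' theorem. The proof evaluates the instability of every choice of
coefficients. It also shows that the published formula needs one correction:
its entrywise clipping at zero is optimal if and only if the clipped vector
does not have entries of both signs. We prove the formula in all those cases
and identify the optimum in the others.
\end{abstract}

\section{Introduction}

\paragraph{Diffusion with noisy samples.}
Suppose that each training sample carries additive noise whose law is indexed
by a known \emph{risk vector}. \citet{li2025} let the coefficients of the
forward process depend on this vector, so that noisy samples may reach the same
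marginal distribution as clean ones. Their main result has two parts. Exact
agreement is possible precisely for diagonal Gaussian noise, once the process
has run long enough (their Theorem~3.1, from Theorem~E.1 and Proposition~F.1).
For general noise, an explicit formula minimizes a discrepancy called
\emph{perturbation instability} (their Theorem~3.2, in full Theorem~F.1).

\paragraph{A direct route.}
At a fixed time, a linear SDE only rescales its input and adds an independent
Gaussian vector. There are thus two things to choose, a scale and a variance.
Running both processes on the data $\N(0,\lambda I)$ and varying $\lambda$
forces the scale to be that of the clean process. The data distribution then
cancels, and choosing the variance is an orthogonal projection onto the span of
$y_1^2,\dots,y_D^2$.

\paragraph{Contributions.}
\begin{itemize}
\item Conceptually, we obtain both parts of the result from one formula for the
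characteristic functions and one family of test distributions. No differential
equation for densities is needed, and no lemma of \citet{li2025} is used.
\item Technically, we compute the instability exactly, which gives existence
and uniqueness of the optimal scale and variance. We also prove that the drift
must give the clean scale, a step that the original proof asserts.
\item As a correction, we show that the published formula is false for certain
anisotropic problems, and we determine exactly which ones. The Gaussian
stability theorem and the isotropic corollaries are unaffected.
\end{itemize}

\section{Preliminaries}

Products, quotients, powers, maxima and inequalities of vectors in $\R^D$ are
taken entrywise. For $c\in\R^D$ we write
\[
Q_c(y)=\tfrac12\sum_{j=1}^D c_jy_j^2 .
\]
The map $c\mapsto Q_c$ is linear and injective, and for $c\ge0$ the
characteristic function of $\N(0,\diag c)$ is $e^{-Q_c}$.

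\subsection{Background on Linear Diffusions}

The forward processes we consider \citep{song2021} have the form
\begin{equation}\label{eq:sde}
dx(t)=f(t)\,x(t)\,dt+g(t)\,dw(t),\qquad 0\le t\le T,
\end{equation}
where $f$ and $g$ are deterministic vectors, $f$ and $g^2$ are integrable, and
$w$ is a standard Wiener process independent of $x(0)$. Put
\begin{equation}\label{eq:ab}
a(t)=\exp\int_0^tf(\xi)\,d\xi,\qquad
b(t)=a(t)^2\int_0^t\frac{g(\xi)^2}{a(\xi)^2}\,d\xi .
\end{equation}
The product rule gives $d(x/a)=(g/a)\,dw$. A Wiener integral of a deterministic
function is a centered Gaussian whose variance is the integral of its square.
Hence, as is classical \citep[Section~5.6]{ks1991},
\begin{equation}\label{eq:solution}
x(t)=a(t)\,x(0)+z,\qquad z\sim\N(0,\diag b(t))\ \text{ independent of }x(0).
\end{equation}
We call $a$ the \emph{scale} and $b$ the \emph{added variance}. They determine
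the coefficients through $f=(\ln a)'$ and $g^2=a^2(b/a^2)'$.

At a given $t>0$, every pair $a>0$, $b\ge0$ occurs: take the constant
$f=(\ln a)/t$ and then the constant $g$ that gives $b$ in \eqref{eq:ab}.
Optimizing over SDEs at time $t$ is therefore the same as optimizing over these
pairs, whether or not the coefficients are required to be continuous.

\subsection{Problem Setup}

A clean sample $x\sim p_0$ follows \eqref{eq:sde} with fixed coefficients
$f_0,g_0$. Its scale is denoted by $u$, its added variance by $b_0$, and its
law at time $t$ by $p_t$.

A noisy sample of risk $r$ is $x+\epsilon$, where $\epsilon\sim\rho_r$ is
independent of $x$. It follows a \emph{risk-sensitive SDE}, that is,
\eqref{eq:sde} with coefficients $f,g$ that may depend on $r$ but not on $p_0$.
Its scale is $a$, its added variance is $b$, and its law at time $t$ is
$\widetilde p_t$. We fix $r$ and an arbitrary law $\rho_r$ throughout. In the
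notation of \citet{li2025}, $b_0=\mathbf v(\mathbf 0,t)^2$ and
$b=\mathbf v(\mathbf r,t)^2$.

\section{Method: Gaussian Tests and Projection}

\subsection{Basic Definitions}

\paragraph{Characteristic functions.}
Let $\varphi_0,\varphi_r,\varphi_t,\widetilde\varphi_t$ be the characteristic
functions of $p_0,\rho_r,p_t,\widetilde p_t$. By \eqref{eq:solution} and
independence,
\begin{equation}\label{eq:cf}
\widetilde\varphi_t(y)=\varphi_0(ay)\,\varphi_r(ay)\,e^{-Q_b(y)},\qquad
\varphi_t(y)=\varphi_0(uy)\,e^{-Q_{b_0}(y)} .
\end{equation}
The cumulant-generating function $\chi$ of a law is the continuous logarithm of
its characteristic function with $\chi(0)=0$. Taking logarithms in
\eqref{eq:cf},
\begin{equation}\label{eq:cgf}
\widetilde\chi_t(y)-\chi_t(y)
=\chi_0(ay)-\chi_0(uy)+\chi_r(ay)+Q_{b_0-b}(y).
\end{equation}

\begin{definition}[Perturbation Instability; \citealp{li2025}]
Given a measurable weight $\Omega:\R^D\to(0,\infty)$, write
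$\|h\|^2=\int\Omega(y)|h(y)|^2dy$ for complex-valued $h$, and set
\[
\St=\sup_{p_0}\|\widetilde\chi_t-\chi_t\|^2\in[0,\infty].
\]
\end{definition}

\begin{remark}
The original definition tacitly assumes that the logarithms exist. We also
allow characteristic functions with zeros, such as that of uniform noise. For
such a function, fix any measurable logarithm, with $\ln0=-\infty$, and read
\eqref{eq:cgf} as the definition of its left side. The supremum runs over the
densities $p_0$ with $\varphi_0\ne0$ almost everywhere. Any subclass containing
the laws $\N(0,\lambda I)$, $\lambda>0$, gives the same theorems.
\end{remark}

\subsection{Main Theory}

We address two questions:
\begin{enumerate}
\item When can the noisy and clean marginals be made equal, and by which SDE?
\item For an arbitrary noise law, which SDE has the least instability?
\end{enumerate}
The complete proofs are in Appendices~\ref{app:gauss} and~\ref{app:general}.

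\paragraph{Answer to the first question.}

\begin{theorem}[Perturbation Stability]\label{thm:gauss}
For any risk-sensitive SDE, weight $\Omega$ and time $t$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\widetilde p_t=p_t$ for every $p_0$;
\item[(ii)] $\St=0$;
\item[(iii)] $\rho_r=\N(0,\diag s)$ for some $s\ge0$, and $a=u$, $\,b+su^2=b_0$.
\end{enumerate}
Some SDE satisfies these conditions at time $t$ if and only if
$\rho_r=\N(0,\diag s)$ and $t$ lies in the stability interval
$\T=\{t:su(t)^2\le b_0(t)\}$. The single SDE
\begin{equation}\label{eq:switch}
f=f_0,\qquad g_j(t)=
\begin{cases}
g_{0,j}(t)&\text{if }b_{0,j}(t)>s_ju_j(t)^2,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
has $a=u$ and $b=\max(0,b_0-su^2)$ at all times, and so is stable throughout
$\T$.
\end{theorem}

\begin{remark}
\citet{li2025} label Gaussian noise so that $s=r^2$. As in their Theorem~E.1,
we include the left endpoint of $\T$. As in their Proposition~F.1, stability is
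required for every $p_0$. This quantifier is needed: if $x$ and $\epsilon$ are
both standard Cauchy, then $(x+\epsilon)/2$ has the law of $x$, so $a=u/2$ and
$b=b_0$ match the marginals for that one $p_0$.
\end{remark}

\paragraph{Answer to the second question.}
The formula of \citet{li2025} involves the quantities
\begin{equation}\label{eq:psi}
G_{jk}=\int\Omega(y)\,y_j^2y_k^2\,dy,\qquad
\Psi=2G^{-1}\int\Omega(y)\ln|\varphi_r(uy)|\;y^2\,dy ,
\end{equation}
where $y^2=(y_1^2,\dots,y_D^2)^\top$. We assume only what is needed to write it
down, namely that the matrix $G$ is finite. Let $h(y)=\chi_r(uy)$.

\begin{theorem}[Minimum Instability]\label{thm:general}
Fix $t>0$. If $a\ne u$ or $\|h\|=\infty$, then $\St=\infty$. Suppose that
$\|h\|<\infty$. Then $\Psi$ is well defined, and with $b^*=b_0+\Psi$ the
following hold.
\begin{enumerate}
\item[(a)] Every SDE with $a=u$ satisfies
\begin{equation}\label{eq:pyth}
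\St=\|h-Q_\Psi\|^2+\tfrac14(b-b^*)^\top G\,(b-b^*).
\end{equation}
\item[(b)] The minimum of $\St$ is attained, exactly by the SDEs with $a=u$ and
$b=\widehat b$. Here $\widehat b$ is the unique point of $[0,\infty)^D$ nearest
to $b^*$ in the norm $(c^\top Gc)^{1/2}$.
\item[(c)] The formula
\begin{equation}\label{eq:clip}
\widehat b=\max(0,\;b_0+\Psi)
\end{equation}
holds if and only if $b^*\ge0$ or $b^*\le0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the published statement]
Theorem~F.1 of \citet{li2025} asserts \eqref{eq:clip} with no sign condition,
and asserts that $\St=0$ requires diagonal Gaussian noise. The second claim is
part of Theorem~\ref{thm:gauss}. The first is false in that generality
(Section~\ref{sec:counter}). Part~(c) proves it in every case where it is true,
and part~(b) gives the optimum in all cases.

The sign condition always holds when $D=1$. It also holds when $u$ and $b_0$
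have equal entries and $\Omega$ and $\rho_r$ are invariant under permutations
of the coordinates, since $b^*$ then has equal entries. For noise
$\N(0,\diag s)$ we have $h=-Q_{su^2}$ and $\Psi=-su^2$, so the condition holds
on all of $\T$.
\end{remark}

\begin{remark}
Like the original theorem, Theorem~\ref{thm:general} optimizes at a given time.
By \eqref{eq:ab}, one SDE attains $\widehat b(t)$ for all $t>0$ exactly when
each entry of $\widehat b/u^2$, extended by $0$ at $t=0$, is absolutely
continuous and nondecreasing. This is so in every example of
Section~\ref{sec:examples}.
\end{remark}

\section{Related Work}

\paragraph{The original proof.}
The only earlier proof of the full result that we know is that of
\citet{li2025}. The plan of comparing cumulant-generating functions, cancelling
the data term and fitting the remainder by least squares is theirs, as is
$\Psi$. Their argument derives the transition kernel from infinitesimal
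increments (Lemma~E.1) and convolves Gaussian densities (Theorem~E.1). It then
Fourier transforms the Fokker--Planck equation and solves it along
characteristics (Lemma~F.1). The one-line formula \eqref{eq:cf} replaces all
three computations. Their Proposition~F.1 and Theorem~F.1 infer $a=u$ from the
arbitrariness of $p_0$ without further argument, and the Gaussian test supplies
one. Finally, they differentiate the objective under the integral sign and clip
the stationary point. Identity \eqref{eq:pyth} replaces the differentiation and
shows when clipping is valid.

\paragraph{Similar ideas.}
For isotropic Gaussian noise, the fact that one need only add the missing
variance also appears in \citet[Eq.~(3.4)]{daras2024a} and \citet{daras2024b},
who relate their method to that of \citet{moran2020}. These works do not treat
the converse or the general optimum. \citet{kruse2026} handle several
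non-Gaussian measurement laws by leaving the class \eqref{eq:sde}.
Least-squares fitting based on the logarithm of a characteristic function is an
established statistical method \citep{koutrouvelis1980,belomestny2006}, and
finding $\widehat b$ is a standard nonnegative least-squares problem
\citep{lawson1974}.

\section{Examples}\label{sec:examples}

\subsection{A Counterexample to Entrywise Clipping}\label{sec:counter}

Let $D=2$, $f_0=0$ and $g_0=(1,1)$. Let $\Omega$ be the standard normal density
and $\rho_r=\N(0,\diag(1,7))$. Then
\[
G=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
h=Q_\Psi,\qquad b^*=(t-1,\;t-7).
\]
At $t=4$, formula \eqref{eq:clip} proposes $b=(3,0)$, for which \eqref{eq:pyth}
gives $\St=27/4$. The choice $b=(2,0)$ gives $\St=(3-6+27)/4=6$, which is
smaller. The second coordinate already has too much noise, and the off-diagonal
entry of $G$ rewards adding less to the first.

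The improvement can be made at all times at once. Take $f=0$, and let $g^2$ be
$(0,0)$ up to time $5/2$, then $(4/3,0)$ up to time $7$, and $(1,1)$
afterwards. On these three intervals $G(b-b^*)$ equals
\[
(10-4t,\;22-4t),\qquad \bigl(0,\;\tfrac83(7-t)\bigr),\qquad (0,0).
\]
It is nonnegative and vanishes in each coordinate where $b_j>0$. This is the
first-order condition for the convex function \eqref{eq:pyth} on
$[0,\infty)^2$. So this SDE is optimal at every time, and by
Theorem~\ref{thm:general}(c) it is strictly better than \eqref{eq:clip} for
$1<t<7$.

\subsection{Standard Diffusion Models}

The two corollaries in the main text of \citet{li2025} follow by substitution.

\begin{corollary}[VP SDE with Gaussian Noise]
Let $f_0=-\beta/2$, $g_0=\sqrt\beta$, $\alpha(t)=\exp(-\int_0^t\beta)$ and
$\rho_r=\N(0,r^2I)$. Keep the drift, and set $g=\sqrt\beta$ when
$(1+r^2)\alpha<1$ and $g=0$ otherwise. This SDE is stable whenever
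$(1+r^2)\alpha(t)\le1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:gauss} with $u^2=\alpha$ and $b_0=1-\alpha$.
\end{proof}

\begin{corollary}[VE SDE with Cauchy Noise]
Let $f_0=0$ and $g_0^2=(\sigma^2)'$ for an increasing scalar schedule $\sigma$.
Let the noise have independent Cauchy entries of scale $r>0$, and take
$\Omega(y)=e^{-r\sum_j|y_j|}$. Keep the drift, and set $g=g_0$ when
$\sigma(t)^2>\sigma(0)^2+\frac{D+2}{D+5}r^2$ and $g=0$ otherwise. This SDE
minimizes $\St$ at every time.
\end{corollary}

\begin{proof}
Here $u=1$ and $h(y)=-r\sum_j|y_j|$. Normalize $\Omega$ to be a probability
density, which does not change $\Psi$. Under it the $y_j$ are independent with
$\mathbb E|y_j|^k=k!/r^k$. Each row of $G$ sums to $4(D+5)/r^4$, and each entry
of the vector integral in \eqref{eq:psi} is $-2(D+2)/r^2$. So every entry of
$\Psi$ is $-\frac{D+2}{D+5}r^2$, and \eqref{eq:clip} holds. The SDE
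\eqref{eq:switch} with $s=-\Psi$ realizes it at all times.
\end{proof}

\section{Conclusion}

The stability theory of risk-sensitive diffusion follows from the explicit law
of a linear SDE. Gaussian test data fix the scale, and a projection fixes the
added variance. This projection agrees with the published formula except when
$b_0+\Psi$ has entries of both signs, where it must be computed in the metric
of $G$.

\appendix

\section{Exact Stability under Gaussian Noise}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
If (iii) holds, then $\chi_r(uy)=-Q_{b_0-b}(y)$. The two sides of the pair
\eqref{eq:cf} then coincide and \eqref{eq:cgf} vanishes, which gives (i) and
(ii).

Conversely, take $p_0=\N(0,\lambda I)$. Either (i) or (ii) gives
$\widetilde\varphi_t=\varphi_t$ almost everywhere, hence everywhere by
continuity. By \eqref{eq:cf}, this says
\[
\varphi_r(ay)=\exp\bigl(-Q_{b_0-b}(y)-\lambda Q_{u^2-a^2}(y)\bigr)
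\qquad\text{for all }y\text{ and all }\lambda>0 .
\]
The left side does not depend on $\lambda$, so $a^2=u^2$, and $a=u$ because
both are positive. Thus $\varphi_r=e^{-Q_s}$ with $s=(b_0-b)/u^2$, and
$|\varphi_r|\le1$ forces $s\ge0$. This is (iii).

Since $b\ge0$, condition (iii) requires $t\in\T$. It remains to check
\eqref{eq:switch}, for which $a=u$. The function
$\tau_j=b_{0,j}/u_j^2=\int_0^t g_{0,j}^2/u_j^2$ is continuous, nondecreasing
and zero at $t=0$. By \eqref{eq:ab}, $b_j/u_j^2$ is the same integral, started
only when $\tau_j$ passes $s_j$. It therefore equals $\max(0,\tau_j-s_j)$.
\end{proof}

\section{Least Instability under General Noise}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The scale.} Suppose that $\St<\infty$. Taking $p_0=\N(0,\lambda I)$ in
\eqref{eq:cgf} gives
\[
\bigl\|\chi_r(a\,\cdot)+Q_{b_0-b}+\lambda Q_{u^2-a^2}\bigr\|\le\sqrt{\St}
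\qquad\text{for all }\lambda>0 .
\]
The triangle inequality for $\lambda=1$ and $\lambda=n+1$ yields
$n\|Q_{u^2-a^2}\|\le2\sqrt{\St}$ for every $n$. Hence $a=u$. When $a=u$, the
data terms in \eqref{eq:cgf} cancel, and
\[
\St=\|h+Q_{b_0-b}\|^2 .
\]
As $G$ is finite, every $Q_c$ has finite norm. So this value is finite exactly
when $\|h\|$ is.

\emph{(a)} Use the real inner product
$\langle k,l\rangle=\operatorname{Re}\int\Omega\,k\,\overline l$. Then
$\langle Q_c,Q_d\rangle=\frac14c^\top Gd$, so $G$ is positive definite. Since
$\operatorname{Re}h(y)=\ln|\varphi_r(uy)|$, the integral defining $\Psi$
converges by Cauchy--Schwarz, and \eqref{eq:psi} says that
\[
\langle h,Q_c\rangle=\tfrac14c^\top G\Psi=\langle Q_\Psi,Q_c\rangle
\qquad\text{for all }c .
\]
The two summands in $h+Q_{b_0-b}=(h-Q_\Psi)+Q_{b^*-b}$ are therefore
orthogonal, and \eqref{eq:pyth} is Pythagoras' theorem.

\emph{(b)} Every $b\ge0$ is attainable with $a=u$. By (a), it remains to
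minimize $J(b)=(b-b^*)^\top G(b-b^*)$ over $b\ge0$, and a closed convex set has
a unique nearest point to $b^*$.

\emph{(c)} Write $b^*=b^+-b^-$ with $b^\pm=\max(0,\pm b^*)$, and note that all
entries of $G$ are positive. If $b^-=0$, then $J(b^+)=0$. If $b^+=0$, then
$J(b)=(b+b^-)^\top G(b+b^-)\ge J(0)$ for all $b\ge0$. In both cases
$\widehat b=b^+$. Otherwise $b^-\ne0$ and $b_j^+>0$ for some $j$. Then
$\partial_jJ(b^+)=2(Gb^-)_j>0$, so slightly lowering the $j$th entry decreases
$J$, and $\widehat b\ne b^+$.
\end{proof}

\end{document}
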